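# Intermediate $L^p$-quantile kernel regression: uniform Gaussian approximation up to the critical order

Claude

*Autonomous unpublished manuscript*

**Abstract** $L^p$-quantiles are risk measures that include quantiles ($p=1$) and expectiles ($p=2$). The kernel estimator of an intermediate conditional $L^p$-quantile is known to be asymptotically normal, under a second-order condition, for a fixed order $p<p_c=1+1/(2\gamma)$, where $\gamma$ is the conditional tail index. We consider independent data, a nonnegative response and a fixed covariate value. Under first-order regular variation and conditions on the smoothing, we approximate the estimation error, measured on the scale of levels, by a single Gaussian field. The approximation is uniform over the intermediate levels above a threshold and over all $p\in(1,p_c]$, and it includes $p=1$ for continuous distributions. It extends to relative errors under a roughness condition. This condition is void for $p\ge2$, cannot be relaxed from $o(1)$ to $O(1)$ for $1<p<\min(2,p_c)$, and for fixed $p>1$ is unnecessary outside a set of levels of density zero. A Pareto example shows that normality is lost above $p_c$.

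## 1 Introduction

For $p\ge1$, the $L^p$-quantile of level $\alpha\in(0,1)$ of a random variable $Y$, introduced in [2], is the smallest minimizer of
$$y\mapsto \mathbb E\big[\rho_\alpha^{(p)}(Y-y)-\rho^{(p)}_\alpha(Y)\big],\qquad \rho_\alpha^{(p)}(y)=|\alpha-\mathbb 1_{\{y\le0\}}|\,|y|^p .$$
The orders $p=1$ and $p=2$ give the quantile and the expectile [16]. For heavy tails and $\alpha\to1$, expectiles are estimated in [7] and $L^p$-quantiles in [8, 19]. A Gaussian approximation of the tail expectile process is obtained in [9], with finite variance and under a second-order condition.

With a covariate, kernel estimators are studied in [5, 6] for $p=1$ and in [13] for $p=2$. For these two orders, [10] covers mixing data and a non-negligible smoothing bias. General orders are treated by Girard, Stupfler and Usseglio-Carleve [12]. Their Theorem 1 gives the joint asymptotic normality of finitely many intermediate quantiles and one $L^p$-quantile of fixed order
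$$p<p_c:=1+\frac1{2\gamma}.$$
It assumes a second-order condition whose auxiliary function satisfies $\sqrt k\,A(1/(1-\alpha))=O(1)$, where $k$ is the effective local number of exceedances. It also assumes a negligible smoothing bias.

This work strengthens that theorem in three ways.

1. **Uniformity and range.** One Gaussian field approximates the estimator simultaneously in the level and in the order, the critical order $p_c$ included. Only first-order regular variation of the tail is needed, together with continuity when $p=1$ (Theorem 1).
2. **Tail regularity.** For relative errors, the factor $\sqrt k$ in the second-order requirement is replaced by $k^{1-p/2}$, and the requirement disappears for $p\ge2$ (Theorem 2). The exponent is optimal for $1<p<\min(2,p_c)$. For fixed $p\in(1,p_c]$, the requirement can also be dropped outside a set of levels of density zero (Theorem 3).
3. **Smoothing.** A bias of the order of the standard deviation is allowed. The Lipschitz condition on the covariate density, the condition $nh_n^{d+2}(1-\alpha_n)\to0$ and the oscillation condition on $\omega^{(3)}$ in [12] are removed.

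We keep the framework of [12]: independent observations, a nonnegative response and a fixed covariate value. The dependent setting of [10] is not addressed. The proof follows the weighted approximation method of [3], which was applied to sums of extreme values in [4]. The coupling comes from an inequality of Sakhanenko [17].

Section 2 defines the estimator. Section 3 states the results and discusses their optimality. All proofs are in the Appendix.

## 2 $L^p$-quantile kernel regression

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^d\times[0,\infty)$. Let $g$ be the density of $\mathbf X$, and let $\bar F(y|\mathbf x')=\mathbb P(Y>y|\mathbf X=\mathbf x')$. A point $\mathbf x$ is fixed and omitted from the notation, so that $\bar F=\bar F(\cdot|\mathbf x)$. Atoms are allowed. The tail assumption is:

$\mathcal C_1(\gamma)$ There is $\gamma>0$ such that $\bar F(zy)/\bar F(y)\to z^{-1/\gamma}$ as $y\to\infty$, for all $z>0$.

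Throughout, $r=p-1$ and $0^0=1$. For $0\le r<1/\gamma$ and $y>0$, put
$$\varphi_r(y)=\mathbb E\big[(Y/y-1)^r\mathbb 1_{\{Y>y\}}\,|\,\mathbf X=\mathbf x\big],\qquad \psi_r(y)=\mathbb E\big[(1-Y/y)^r\mathbb 1_{\{Y\le y\}}\,|\,\mathbf X=\mathbf x\big].$$
The function $\Lambda_p=\log(\psi_r/\varphi_r)$ is nondecreasing. It is continuous if $p>1$ or if $\bar F$ is continuous. Following [15], and writing $\operatorname{logit}\alpha=\log(\alpha/(1-\alpha))$, the conditional $L^p$-quantile is
$$q^{(p)}(\alpha)=\inf\{y>0:\Lambda_p(y)\ge\operatorname{logit}\alpha\}.$$

Given a kernel $K$ and a bandwidth $h_n$, let $w_i=K((\mathbf x-\mathbf X_i)/h_n)$ and $\beta_i=w_i\,\mathbb E(w_1)/\mathbb E(w_1^2)$. Define
$$\hat\varphi_r(y)=\sum_{i=1}^n\beta_i(Y_i/y-1)^r\mathbb 1_{\{Y_i>y\}},\qquad \hat\psi_r(y)=\sum_{i=1}^n\beta_i(1-Y_i/y)^r\mathbb 1_{\{Y_i\le y\}},$$
and set
$$\hat\Lambda_p=\log(\hat\psi_r/\hat\varphi_r),\qquad \hat q_n^{(p)}(\alpha)=\inf\{y>0:\hat\Lambda_p(y)\ge\operatorname{logit}\alpha\}.$$
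The normalization of the weights cancels in the ratio, so this is the estimator of [12]. We shall also use
$$N=n\mathbb E\beta_1=n\mathbb E\beta_1^2,\qquad S(y)=n\mathbb E[\beta_1\mathbb 1_{\{Y_1>y\}}],\qquad T(y)=n\mathbb E[\beta_1^2\mathbb 1_{\{Y_1>y\}}].$$
Here $N\le n$ is the effective local sample size, and $\bar F_h=S/N$ is the smoothed survival function.

## 3 Main results

The assumptions on the kernel and on the design are as follows.

$(\mathcal K)$ $K$ is a bounded probability density supported in the unit ball.

$(\mathcal G)$ $g$ is continuous at $\mathbf x$, $g(\mathbf x)>0$, $h_n\to0$ and $nh_n^d\to\infty$.

They imply that the $\beta_i$ are bounded uniformly in $n$, and that $N\sim nh_n^dg(\mathbf x)/\|K\|_2^2$. For a threshold $y_n$, we use the first oscillation modulus of [12],
$$\omega_n=\sup_{\|\mathbf x'-\mathbf x\|< h_n}\ \sup_{z\ge y_n}\frac1{\log z}\left|\log\frac{\bar F(z|\mathbf x')}{\bar F(z)}\right|.$$

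$(\mathcal S)$ One has $y_n\to\infty$, $\sigma_n^{-2}:=N\bar F(y_n)\to\infty$ and $\omega_n\log N\to0$. Moreover, for some real sequence $b_n=O(\sigma_n)$,
$$\sup_{z\ge y_n}\Big(\frac{y_n}z\Big)^{1/(4\gamma)}\left|\frac{\bar F_h(z)}{\bar F(z)}-1-b_n\right|+\frac1{y_n}\int_0^{y_n}|\bar F_h(z)-\bar F(z)|\,dz=o(\sigma_n).\tag{1}$$

**Remark 1** Let $y_n\to\infty$ and $\sigma_n\to0$. Conditions (5) and (6) of [12], applied at the threshold appearing in their (5), give
$$\omega_n\log y_n=o(\sigma_n),\qquad \sup_{\|\mathbf x'-\mathbf x\|< h_n}\ \sup_{0<z\le y_n}|\bar F(z|\mathbf x')-\bar F(z)|=o(\sigma_n).$$
These imply $(\mathcal S)$ with $b_n=0$. Indeed, $\log N=O(\log y_n+|\log\sigma_n|)$, and $|\bar F_h(z)/\bar F(z)-1|\le\omega_nz^{\omega_n}\log z$ for $z\ge y_n$.

**Remark 2** Condition $(\mathcal S)$ allows larger bandwidths. Suppose that $\bar F(z|\mathbf x')=z^{-a(\mathbf x')}$ for $z\ge1$, that $a$ is twice continuously differentiable, that $g$ is Lipschitz and that $K$ is even. With $c_K=\frac12\int(\mathbf u^\top\nabla a(\mathbf x))^2K(\mathbf u)\,d\mathbf u$, Taylor's formula gives, uniformly in $z\ge1$,
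$$\bar F_h(z)/\bar F(z)=1+c_Kh_n^2\log^2z+O\big(h_n^2\log z+z^{Ch_n}h_n^3\log^3z\big).$$
Hence, if $y_n\to\infty$ and $\sigma_n\to0$, then $(\mathcal S)$ holds with $b_n=c_Kh_n^2\log^2y_n$ whenever $h_n^2\log^2y_n=O(\sigma_n)$. This is the type of bandwidth regime considered in [10] for $p\in\{1,2\}$. When $\nabla a(\mathbf x)\neq0$, [12] requires $h_n\log y_n=o(\sigma_n)$.

### 3.1 Uniform Gaussian approximation

Fix $c>1$ and arbitrary sequences $\ell_n\to\infty$ and $\bar p_n\to p_c$. One may take $\bar p_n\ge p_c$. Let
$$\mathcal I_n=\big\{(p,\alpha):\ 1\le p\le\bar p_n,\ \ q^{(p)}(\alpha)\ge cy_n,\ \ N(1-\alpha)\ge\ell_n\big\},$$
where $p=1$ is excluded if $\bar F$ is not continuous.

Let $\mu_r$ be the measure on $[1,\infty)$ with $\mu_r([1,z])=(z-1)^r$. In particular, $\mu_0$ is the unit mass at 1. For a standard Brownian motion $W_n$, define
$$\xi(r,y)=\int W_n\big((T(yz)-1)_+\big)\,\mu_r(dz),\qquad G_n(p,\alpha)=\frac{\xi(r,q^{(p)}(\alpha))}{N\varphi_r(q^{(p)}(\alpha))}.$$
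The integrand vanishes for large $z$, so $G_n$ is a well-defined centered Gaussian field, even when $p\ge p_c$. Let $s_n(p,\alpha)$ be its standard deviation.

**Theorem 1** Assume that $(\mathcal K)$, $(\mathcal G)$, $\mathcal C_1(\gamma)$ and $(\mathcal S)$ hold. On a suitably enlarged probability space, there are standard Brownian motions $W_n$ such that
$$\sup_{(p,\alpha)\in\mathcal I_n}\frac{\big|\Lambda_p(\hat q_n^{(p)}(\alpha))-\operatorname{logit}\alpha-b_n-G_n(p,\alpha)\big|}{s_n(p,\alpha)}\xrightarrow{\mathbb P}0.\tag{2}$$
Moreover, uniformly on $\mathcal I_n$, one has $\hat q_n^{(p)}(\alpha)/q^{(p)}(\alpha)\xrightarrow{\mathbb P}1$ and
$$C^{-1}\{N(1-\alpha)\}^{-1/2}\le s_n(p,\alpha)\le\{N(1-\alpha)\}^{-1/2+o(1)}.$$

Formula (2) compares the true level of the estimate with its nominal level. The next paragraph converts it into a statement on relative errors.

### 3.2 Asymptotic normality of relative errors

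By Karamata's representation [1], $\bar F\sim\bar F_0$ at infinity for some positive, locally absolutely continuous function $\bar F_0$ that is constant near 0 and for which $y\bar F_0'(y)/\bar F_0(y)$ is bounded and tends to $-1/\gamma$. Fix any such function and define the *roughness*
$$\chi(y)=\sup_{y/4\le z\le4y}|\bar F(z)/\bar F_0(z)-1|.$$
It always tends to 0. For comparison with [12], we recall the second-order condition on $U(t)=q^{(1)}(1-1/t)$.

$\mathcal C_2(\gamma,\rho,A)$ There are $\rho\le0$ and a function $A\to0$ of constant sign such that $\{U(tz)/U(t)-z^\gamma\}/A(t)\to z^\gamma\int_1^zs^{\rho-1}ds$ as $t\to\infty$, for all $z>0$.

**Theorem 2** Under the assumptions of Theorem 1, let $\mathcal J_n\subset\mathcal I_n$ satisfy
$$\sup_{(p,\alpha)\in\mathcal J_n}\{N(1-\alpha)\}^{1-p/2}\,\chi(q^{(p)}(\alpha))\to0.\tag{3}$$
Then, uniformly on $\mathcal J_n$,
$$\frac{\hat q_n^{(p)}(\alpha)}{q^{(p)}(\alpha)}-1=\gamma\{b_n+G_n(p,\alpha)\}+o_{\mathbb P}\big(s_n(p,\alpha)+|G_n(p,\alpha)|\big).\tag{4}$$
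Condition (3) holds, for a suitable $\bar F_0$, in each of the following cases:

i) $p\ge2$ on $\mathcal J_n$;

ii) $\bar F$ is ultimately absolutely continuous and $y\bar F'(y)/\bar F(y)\to-1/\gamma$;

iii) $\mathcal C_2(\gamma,\rho,A)$ holds and $\sup_{\mathcal J_n}\{N(1-\alpha)\}^{1-p/2}|A(1/(1-\alpha))|=O(1)$.

Below the critical order, this gives a functional limit theorem. With $B$ the Beta function and $W$ a standard Brownian motion, set
$$\kappa_p=\int z^{-1/\gamma}\mu_r(dz)=\frac{B(p,\gamma^{-1}-p+1)}\gamma,\qquad G(p,\tau)=\frac1\tau\int W\Big(\frac\tau{\kappa_p}z^{-1/\gamma}\Big)\mu_r(dz).$$
The field $G$ is defined for $1\le p<p_c$ and $\tau>0$. With $u=\tau/\kappa_p$ and $u'=\tau'/\kappa_{p'}$, its covariance is
$$\operatorname{cov}(G(p,\tau),G(p',\tau'))=\frac1{\tau\tau'}\int_0^{u\wedge u'}\big((u/\theta)^\gamma-1\big)^{p-1}\big((u'/\theta)^\gamma-1\big)^{p'-1}d\theta.\tag{5}$$

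**Corollary 1** Work under the assumptions of Theorem 1. Let $k_n=N(1-\alpha_n)$ and $\alpha_n(\tau)=1-\tau(1-\alpha_n)$, and suppose that $\sqrt{k_n}\,b_n\to\lambda\in\mathbb R$. Let $\mathcal D\subset[1,p_c)\times(0,\infty)$ be compact, with $(p,\alpha_n(\tau))\in\mathcal I_n$ for all $(p,\tau)\in\mathcal D$.

i) If these pairs satisfy (3), then, in $\ell^\infty(\mathcal D)$,
$$\sqrt{k_n}\left(\frac{\hat q_n^{(p)}(\alpha_n(\tau))}{q^{(p)}(\alpha_n(\tau))}-1\right)\xrightarrow{d}\gamma\{\lambda+G(p,\tau)\},$$
and the limit has continuous paths.

ii) Suppose that $\lambda=0$, without assuming (3). Define $\alpha_n^\pm(\tau)$ by $\operatorname{logit}\alpha_n^\pm(\tau)=\operatorname{logit}\alpha_n(\tau)\pm z/\sqrt{k_n}$. At every continuity point $z>0$ of the right-hand side below,
$$\mathbb P\Big(\hat q_n^{(p)}(\alpha_n^-(\tau))\le q^{(p)}(\alpha_n(\tau))<\hat q_n^{(p)}(\alpha_n^+(\tau))\ \text{ on }\mathcal D\Big)\to\mathbb P\Big(\sup_{\mathcal D}|G|\le z\Big).$$

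By part i), the normal limit is unchanged if $(p,\tau)$ is selected in $\mathcal D$ from the data, provided the selected pair converges in probability to a constant.

**Remark 3** Corollary 1 contains Theorem 1 of [12]. In the notation of that theorem, take $y_n=(1-\delta)(\theta\wedge1)q^{(1)}(\alpha_n)$ and $c$ close to 1. Let $\mathcal D$ consist of the points $(1,\tau_j)$ and a short segment $\{p\}\times[\tau-\epsilon,\tau+\epsilon]$. Remark 1 and Theorem 2 iii) then give the assumptions, and (5) gives the matrix (16) of [12]. To agree with that matrix, the last term of $\Sigma_{j,J+1}$ in display (8) of [12] should carry the factor $\tau^{-1}$ in place of $\tau_j^{-1}$.

The next corollary covers the critical order and a window around it.

**Corollary 2** Work under the assumptions of Theorem 2, and let $k_n=N(1-\alpha_n)$.

i) For every sequence $(p_n,\alpha_n)\in\mathcal J_n$, including $p_n=p_c$,
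$$\frac1{\gamma s_n(p_n,\alpha_n)}\left(\frac{\hat q_n^{(p_n)}(\alpha_n)}{q^{(p_n)}(\alpha_n)}-1-\gamma b_n\right)\xrightarrow{d}\mathcal N(0,1).$$

ii) Assume also that $y^{1/\gamma}\bar F(y)$ has a finite positive limit. Let $u_1,\dots,u_m\in\mathbb R$ and $p_{n,i}=p_c+u_i/(\gamma\log k_n)$, with $(p_{n,i},\alpha_n)\in\mathcal J_n$. Then
$$\sqrt{\frac{k_n}{\log k_n}}\left(\frac{\hat q_n^{(p_{n,i})}(\alpha_n)}{q^{(p_{n,i})}(\alpha_n)}-1\right)_{1\le i\le m}\xrightarrow{d}\frac\gamma{\sqrt{\kappa_{p_c}}}\left(\int_0^1e^{u_is}\,dW(s)\right)_{1\le i\le m}.$$

For instance, for expectiles with $\gamma=1/2$, the limit in ii) is $\mathcal N(0,1/4)$.

For $1<p<2$, condition (3) can be removed at almost all levels, however rough the tail is.

**Theorem 3** Assume that $\mathcal C_1(\gamma)$ holds, and fix $p\in(1,p_c]$. There is a set $\mathcal E\subset(0,1)$, depending only on $\bar F$ and $p$, such that
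$$\operatorname{Leb}(\mathcal E\cap[1-\epsilon,1))=o(\epsilon)\quad\text{as }\epsilon\to0,$$
with the following property. Whenever $(\mathcal K)$, $(\mathcal G)$ and $(\mathcal S)$ hold, expansion (4) holds uniformly in $\alpha\notin\mathcal E$ such that $(p,\alpha)\in\mathcal I_n$.

### 3.3 Optimality of the conditions

At a fixed level, atoms and infinite variance are known to produce non-normal limits for sample expectiles [14]. The same two mechanisms delimit the results above.

**Theorem 4** Assume that $(\mathcal K)$ and $(\mathcal G)$ hold. Let $\alpha_n\to1$ with $k_n=N(1-\alpha_n)\to\infty$.

i) Let $1<p<\min(2,p_c)$. Assume $\mathcal C_1(\gamma)$ and $(\mathcal S)$, with $b_n=0$ and $(p,\alpha_n)\in\mathcal I_n$. Suppose that $Y$ given $\mathbf X=\mathbf x$ is integer-valued, with masses $\pi_j\sim\bar F(j)/(\gamma j)$. Suppose also that $j_n=q^{(p)}(\alpha_n)$ is an integer and that $k_n^{1-p/2}/j_n\to\vartheta\in(0,\infty)$. Then $k_n^{1-p/2}\chi(j_n)=O(1)$ for a suitable $\bar F_0$, but
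$$\sqrt{k_n}\left(\frac{\hat q_n^{(p)}(\alpha_n)}{q^{(p)}(\alpha_n)}-1\right)\xrightarrow{d}H^{-1}(\gamma G(p,1)),\qquad H(w)=w-\frac\vartheta{\kappa_p}(-w)_+^{p-1},$$
and this limit is not Gaussian.

ii) Let $p_c<p<1+1/\gamma$. Let $Y$ be independent of $\mathbf X$, with $\bar F(y)=y^{-1/\gamma}$ for $y\ge1$. Then no deterministic affine normalization of $\hat q_n^{(p)}(\alpha_n)$ has a nondegenerate Gaussian limit.

**Remark 4** The situation in i) does occur. Take $Y$ independent of $\mathbf X$, with such masses. The quantity $\{N/(1+e^{\Lambda_p(j)})\}^{1-p/2}/j$ tends to infinity with $n$ for each large $j$. It decreases to 0 in $j$, and the ratio of its consecutive values tends to 1. One can therefore choose $j_n$ as required, and take $\operatorname{logit}\alpha_n=\Lambda_p(j_n)$ and $y_n=j_n/(2c)$.

In particular, let $\bar F(j)=j^{-1/\gamma}(1+j^{-1}\log j)$ for large integers $j$. Then $U(t)=t^\gamma+\gamma^2\log t+O(1)$, so $\mathcal C_2$ holds with $A(t)=-\gamma^3t^{-\gamma}\log t$. In this example $k_n^{1-p/2}|A(1/(1-\alpha_n))|$ is of order $\log k_n$. The exponent $1-p/2$ in Theorem 2 iii) thus cannot be lowered.

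## 4 Appendix

The letter $C$ denotes constants that do not depend on $n$, $r$ or $y$. Inequalities are asserted for large $n$ or $y$, and outer probability is used where needed. We repeatedly use the uniform convergence theorem for regularly varying functions and Potter's bound [1]: for each $\epsilon>0$ and all large $y$,
$$\bar F(yz)\le2z^{-(1-\epsilon)/\gamma}\bar F(y)\qquad(z\ge1).$$

### 4.1 Preliminary results

Let $\nu_r$ be the probability measure on $[0,1]$ with $\nu_r([z,1])=(1-z)^r$. By Fubini's theorem,
$$\varphi_r(y)=\int\bar F(yz)\,\mu_r(dz),\qquad 1-\psi_r(y)=\int\bar F(yz)\,\nu_r(dz).\tag{6}$$

**Lemma 1** Assume $\mathcal C_1(\gamma)$ and let $\bar r<1/\gamma$. As $y\to\infty$, uniformly in $r\in[0,\bar r]$:

(i) $\varphi_r(y)\sim\kappa_p\bar F(y)$ and $\psi_r(y)\to1$;

(ii) uniformly in $|u|\le1/3$,
$$|\Lambda_p(ye^u)-\Lambda_p(y)-u/\gamma|\le o(1)|u|+C\chi(y)|u|^{r\wedge1}.$$

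*Proof* (i) Apply the uniform convergence theorem and Potter's bound in (6), using $\mu_r([1,z])\le z^{\bar r}$ and $\nu_r([0,\epsilon])\le C\epsilon$. Note that $\kappa_p$ is continuous and positive.

(ii) Let $y'=(1+s)y$ with $0<s\le1/2$. Let $\mu_r^s$ and $\nu_r^s$ be the images of $\mu_r$ and $\nu_r$ under $z\mapsto(1+s)z$. For $r>0$, their densities are
$$(1+s)^{-r}r(z-1-s)^{r-1}\ \text{ on }(1+s,\infty),\qquad(1+s)^{-r}r(1+s-z)^{r-1}\ \text{ on }(0,1+s).$$
Apart from the factor $1+O(s)$, these are translates by $s$ of the monotone functions giving the densities of $\mu_r$ and $\nu_r$. Integrating the differences yields
$$|\mu_r-\mu_r^s|([1,3])+|\nu_r-\nu_r^s|([1/2,3/2])\le Cs^{r\wedge1}.$$
This also holds trivially for $r=0$. By the mean value theorem, $|\mu_r-\mu^s_r|$ has density at most $Csz^{r-1}$ on $(3,\infty)$, and $|\nu_r-\nu_r^s|$ has density at most $Cs$ on $[0,1/2)$.

Write $\Delta=\bar F-\bar F_0$. Uniformly in $z\ge1$, we have $\bar F_0(y'z)/\bar F_0(yz)=(1+s)^{-1/\gamma}+o(s)$ and $\Delta(yz)=o(\bar F(yz))$. Hence
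$$\begin{aligned}\varphi_r(y)-\varphi_r(y')&=\int\{\bar F_0(yz)-\bar F_0(y'z)\}\mu_r(dz)+\int\Delta(yz)(\mu_r-\mu_r^s)(dz)\\&=\varphi_r(y)\big\{1-(1+s)^{-1/\gamma}+o(s)+O(\chi(y)s^{r\wedge1})\big\}.\end{aligned}$$
The same decomposition with $\nu_r$ gives
$$0\le\psi_r(y')-\psi_r(y)\le Cs\int\bar F_0(yz)\nu_r(dz)+Cs\int_0^{1/2}|\Delta(yz)|\,dz+C\chi(y)s^{r\wedge1}.$$
Both integrals tend to 0, because $\bar F_0$ and $\Delta$ are bounded and vanish at infinity. Taking logarithms proves the claim for $u>0$.

The roughness was used only on $[y/2,3y]$. For $u<0$, we may therefore apply the same argument at the base point $ye^u$ and still bound the roughness by $\chi(y)$. □

**Lemma 2** Under $\mathcal C_2(\gamma,\rho,A)$, one can choose $\bar F_0$ such that $\chi(y)=o(|A(1/\bar F(y))|)$.

*Proof* Put $f(u)=-\log\bar F(e^u)$ and $A^*=A(1/\bar F)$. The function $|A^*|$ is regularly varying with index $\rho/\gamma$. By Theorem 2.3.9 in [11], locally uniformly in $v$,
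$$f(u+v)-f(u)-\frac v\gamma=-A^*(e^u)\left(\gamma^{-2}\int_0^ve^{\rho s/\gamma}ds+o(1)\right).$$
Thus $a(u):=\int_u^{u+1}f-f(u)-1/(2\gamma)$ is equivalent to a nonzero multiple of $A^*(e^u)$. It follows that $\int_u^{u+1}a\sim c_1a(u)$, where $c_1=\int_0^1e^{\rho s/\gamma}ds$. The function
$$f_0(u)=\int_u^{u+1}f-\frac1{2\gamma}-\frac1{c_1}\int_u^{u+1}a$$
is locally absolutely continuous, with $f_0'\to1/\gamma$ and $f_0-f=o(|a|)$. Take $\bar F_0(y)=e^{-f_0(\log y)}$ for large $y$. □

In the rest of this subsection, the assumptions of Theorem 1 are in force. Estimates are uniform on
$$\mathcal Y_n=\big\{(r,y):0\le r\le\bar p_n-1,\ y\ge c^{1/2}y_n,\ N\bar F(y)\ge\ell_n^{1/2}\big\}.$$
We may assume that $r\le0.6/\gamma$. Put
$$t=N\bar F(y),\qquad t_j=N\bar F(2^jy),\qquad J=\min\{j\ge0:t_j<1/2\},\qquad D_j=[2^j,2^{j+1}).$$
Then $\mu_r(D_j)\le C2^{jr}$, and $t_{j+1}/t_j\to2^{-1/\gamma}$ uniformly in $j$. Consequently $J\to\infty$, $J=O(\log t)$ and $t_J\asymp1$. Also $2^Jy\asymp a_n$, where $a_n=q^{(1)}(1-1/N)=N^{\gamma+o(1)}$.

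By the definition of $\omega_n$,
$$z^{-\omega_n}\le\frac{S(z)}{N\bar F(z)},\ \frac{T(z)}{N\bar F(z)}\le z^{\omega_n}\qquad(z\ge y_n).\tag{7}$$
These two ratios therefore tend to 1 uniformly on $[y_n,N^b]$, for every fixed $b$. In particular, $T(yz)<1$ for $z\ge2^J$.

The image of $\mu_r\otimes\mu_r$ under $(z,z')\mapsto z\vee z'$ is $\mu_{2r}$. Hence
$$v^2:=\operatorname{Var}\xi(r,y)=\int(T(yz)-1)_+\,\mu_{2r}(dz).$$
Finally, let
$$m_j=2^{jr}t_j^{1/2},\qquad R=R(r,y)=\sum_{j=0}^J2^{jr}t_j^{1/3}.$$
Note that $R(r,y')\asymp R(r,y)$ when $y/2\le y'\le2y$. The quantity $R$ will bound the coupling error. The next lemma shows that it is negligible up to the critical order.

**Lemma 3** One has $t^{1/2}\le Cv$, $v\le C\sum_{j\le J}m_j\le t^{1/2+o(1)}$ and $R=o(v)$.

*Proof* The bound $v^2\le C\sum_{j\le J}m_j^2$ follows from (7). Moreover,
$$m_{j+1}/m_j=2^{r-1/(2\gamma)}(1+o(1))\le1+o(1).\tag{8}$$
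Since $J=O(\log t)$, this gives $\sum_{j\le J}m_j\le t^{1/2+o(1)}$.

If $t_{j+1}\ge4$, then $T(yz)-1\ge t_{j+1}/2$ on $[1,2^{j+1}]$. As $\mu_{2r}([1,2^{j+1}])\ge2^{2jr}$, we get $m_j\le Cv$. Only a bounded number of indices $j\le J$ have $t_{j+1}<4$, so (8) extends this bound to all $j\le J$. The case $j=0$ gives $t^{1/2}\le Cv$.

We next show that $m_J=o(v)$. If $r\le1/(4\gamma)$, then (8) gives $m_J/m_0\to0$. If $r>1/(4\gamma)$, then $\mu_{2r}(D_j)\ge C^{-1}2^{2jr}$, so that
$$v^2\ge C^{-1}\sum_{j:\,t_{j+1}\ge4}m_j^2 .$$
By (8), $m_{J-i}\ge(1-o(1))m_J$ for each fixed $i$. Since $J\to\infty$, we obtain $v/m_J\to\infty$ in this case too.

For each fixed $i$, the geometric decay of $t_j$ now gives
$$R=\sum_{j\le J}m_jt_j^{-1/6}\le Cv\,2^{-i/(12\gamma)}+C_im_J,$$
where $C$ does not depend on $i$. Divide by $v$, let $n\to\infty$, and then let $i\to\infty$. □

**Lemma 4** One has $b_n=O(t^{-1/2})$ and
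$$\int S(yz)\mu_r(dz)=N\varphi_r(y)\{1+b_n+o(t^{-1/2})\},\qquad\int|\bar F_h(yz)-\bar F(yz)|\,\nu_r(dz)=o(t^{-1/2}).$$

*Proof* Potter's bound gives $t\sigma_n^2=\bar F(y)/\bar F(y_n)\le2(y/y_n)^{-1/(2\gamma)}$. Thus $\sigma_n(y/y_n)^{1/(4\gamma)}\le Ct^{-1/2}$, which bounds $b_n$. Since $r+1/(4\gamma)\le0.85/\gamma$, Potter's bound also gives
$$\int\bar F(yz)z^{1/(4\gamma)}\mu_r(dz)\le C\bar F(y).$$
The first identity follows from (1) and Lemma 1(i).

For the second identity, split the integral at $y_n/y\le c^{-1/2}$. Below that point, $\nu_r$ has a uniformly bounded density, so this part is $o(\sigma_n)$ by (1). Above that point, (1) and Potter's bound show that the integrand is at most $C\sigma_n\bar F(y_n)=o(\sigma_n)$. □

We use the following form of Sakhanenko's inequality ([17]; see also [18]). Let $X_1,\dots,X_m$ be independent centered random variables with finite fourth moments. They can be coupled with independent centered Gaussian variables $Z_j$, of the same variances, in such a way that
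$$\mathbb E\max_{l\le m}\Big|\sum_{j\le l}(X_j-Z_j)\Big|^4\le C\sum_{j\le m}\mathbb EX_j^4,\tag{9}$$
with an absolute constant $C$.

**Lemma 5** Let $\hat S(y)=\sum_{i\le n}\beta_i\mathbb 1_{\{Y_i>y\}}$. There are standard Brownian motions $W_n$ such that
$$\sup_{y\in\mathbb R}\frac{|\hat S(y)-S(y)-W_n(T(y))|}{(1+T(y))^{1/3}+N^{-1/2}S(y)}=O_{\mathbb P}(1).$$
In particular, $\sup_y|\hat S(y)-S(y)|=O_{\mathbb P}(N^{1/2})$.

*Proof* Extend the sample to an infinite sequence. With independent uniform variables $\zeta_i$, put
$$V_i=T(Y_i)+\zeta_i\{T(Y_i-)-T(Y_i)\}.$$
Under the probability $(n/N)\beta_i^2\,d\mathbb P$, the variable $Y_i$ has survival function $T/N$, so $V_i$ is uniform on $[0,N]$. Thus
$$n\mathbb E[\beta_1^2\mathbb 1_{\{V_1<u\}}]=u\qquad(0\le u\le N).$$
The equivalence $Y_i>y\iff V_i<T(y)$ holds for all $y$, unless $V_i$ is one of the countably many values that $T$ takes on an interval of constancy. It therefore holds almost surely on $\{\beta_i>0\}$.

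Let $P$ be an independent Poisson variable with mean $n$, and set
$$L(u)=\sum_{i\le P}\beta_i\mathbb 1_{\{V_i<u\}}-n\mathbb E[\beta_1\mathbb 1_{\{V_1<u\}}],\qquad0\le u\le N.$$
This process has independent centered increments and variance $u$. Since the weights are bounded, its increments over intervals of length at most 1 have uniformly bounded fourth moments.

Apply (9) to $X_j=j^{-1/3}\{L(j)-L(j-1)\}$, $j\le N$. The right-hand side of (9) is at most $C\sum_j j^{-4/3}<\infty$. The variables $j^{1/3}Z_j$ are standard normal, and we take them as the unit increments of a Brownian motion $W_n$. Summation by parts gives, for integers $l\le N$,
$$|L(l)-W_n(l)|\le2l^{1/3}\max_{l'\le N}\Big|\sum_{j\le l'}(X_j-Z_j)\Big|.$$
By Doob's inequality, the oscillations of $L$ and $W_n$ on each interval $[j-1,j\wedge N]$ have bounded fourth moments. Using $\sum_j j^{-4/3}<\infty$ again, we obtain
$$\sup_{u\le N}(1+u)^{-1/3}|L(u)-W_n(u)|=O_{\mathbb P}(1).$$

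It remains to replace $P$ by $n$. Up to its sign, $\hat S(y)-S(y)-L(T(y))$ is a sum of $|P-n|$ terms $\beta_i\mathbb 1_{\{V_i<T(y)\}}$. Given $P$, its mean is $|P-n|S(y)/n=O_{\mathbb P}(N^{-1/2})S(y)$. Write the conditionally centered sum as $\tilde L(T(y))$. Symmetrize, and apply Doob's inequality to the random signs ordered according to the $V_i$. This gives
$$\mathbb E\sup_{u'\le u}\tilde L(u')^2\le16u\,\mathbb E|P-n|/n\le16\sqrt u\qquad(u\le N\le n).$$
Summing over dyadic blocks,
$$\mathbb E\sup_{u\le N}(1+u)^{-2/3}\tilde L(u)^2\le C\sum_{j\ge0}2^{-j/6}<\infty.$$
This proves the first claim. The second follows since $S,T\le N$ and $\sup_{u\le N}|W_n(u)|=O_{\mathbb P}(N^{1/2})$. □

Gaussian tail bounds, with a union bound over pairs of integers and over unit intervals, show that
$$|W_n(u)-W_n(u')|\le M_n(1+u)^{1/20}(1+u-u')^{1/2}\qquad(0\le u'\le u),\tag{10}$$
where $M_n$ is almost surely finite and its law does not depend on $n$.

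**Lemma 6** (i) One has $\xi(r,y)=O_{\mathbb P}(t^{3/5})$.

(ii) Uniformly in $y'\in[y,2y]$ such that $(r,y')\in\mathcal Y_n$ and $\log\{\varphi_r(y)/\varphi_r(y')\}\le2t^{-1/3}$,
$$\xi(r,y')-\xi(r,y)=O_{\mathbb P}(R)+o_{\mathbb P}(t^{1/2}).$$

*Proof* (i) By (10), $|\xi(r,y)|\le CM_nt^{1/20}\sum_{j\le J}m_j$. Now apply Lemma 3.

(ii) Let $d(z)=T(yz)-T(y'z)\ge0$. We claim that
$$\int_{D_j}d(z)\,\mu_r(dz)\le Ct^{-1/3}2^{jr}t_j\qquad(0\le j<J).\tag{11}$$
Since $\beta_1^2\le C\beta_1$, we have $d(z)\le C\{S(yz)-S(y'z)\}$. Lemma 4 then gives
$$\int d(z)\,\mu_r(dz)\le CN\{\varphi_r(y)-\varphi_r(y')\}+Ct^{1/2}\le Ct^{2/3},$$
which proves (11) for $j=0$.

For $j\ge1$, write $y'=(1+s)y$. The function $y^r\varphi_r(y)$ is nonincreasing, so $r\log(1+s)\le2t^{-1/3}$. On $D_j$, the density of $\mu_r$ is at most $Cr2^{j(r-1)}$. A change of variables and the monotonicity of $T$ give $\int_a^{2a}d(z)\,dz\le2saT(ya)$. Taking $a=2^j$ proves (11).

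By (10), (11) and the Cauchy–Schwarz inequality on each $D_j$,
$$|\xi(r,y')-\xi(r,y)|\le CM_n\sum_{j<J}t_j^{1/20}\int_{D_j}\big(1+d(z)^{1/2}\big)\mu_r(dz)\le CM_n\Big(R+t^{1/20-1/6}\sum_{j\le J}m_j\Big).$$
Lemma 3 completes the proof. □

**Proposition 1** With $W_n$ as in Lemma 5, uniformly on $\mathcal Y_n$,
$$\hat\Lambda_p(y)=\Lambda_p(y)-b_n-\frac{\xi(r,y)}{N\varphi_r(y)}+O_{\mathbb P}(R/t)+o_{\mathbb P}(t^{-1/2}).$$

*Proof* We have $\hat\varphi_r(y)=\int\hat S(yz)\mu_r(dz)$. By Lemmas 4 and 5 and by (10),
$$\int_{z<2^J}\big|\hat S(yz)-S(yz)-W_n((T(yz)-1)_+)\big|\,\mu_r(dz)=O_{\mathbb P}(R+N^{-1/2}t).$$
Here $N^{-1/2}t=o(t^{1/2})$, because $t/N\le\bar F(y_n)\to0$.

For $z\ge2^J$, the Gaussian term vanishes. On this range, (7) and Potter's bound give $S(yz)\le C(z/2^J)^{-0.8/\gamma}$. Hence
$$\int_{z\ge2^J}S(yz)\mu_r(dz)\le C2^{Jr}\le CR.$$
To treat $\hat S$ on the same range, let $Y^*$ be the largest $Y_i$ with $\beta_i>0$, and $Y^*=0$ if there is none. For fixed $b>0$,
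$$\mathbb P(Y^*>ba_n)\le CN\bar F(ba_n)(ba_n)^{\omega_n}\to Cb^{-1/\gamma}.$$
So $Y^*=O_{\mathbb P}(a_n)$. Also $\hat S(a_n/C)=O_{\mathbb P}(1)$, since its mean is bounded. As $2^Jy\asymp a_n$, we get, uniformly,
$$\int_{z\ge2^J}\hat S(yz)\mu_r(dz)\le\hat S(a_n/C)(Y^*/y)^r=O_{\mathbb P}(2^{Jr})=O_{\mathbb P}(R).$$

Combining these bounds with Lemma 4 and $N\varphi_r(y)\asymp t$ gives
$$\frac{\hat\varphi_r(y)}{N\varphi_r(y)}-1=b_n+\frac{\xi(r,y)}{N\varphi_r(y)}+O_{\mathbb P}(R/t)+o_{\mathbb P}(t^{-1/2}).$$
By Lemmas 3 and 6(i), the right-hand side is $O_{\mathbb P}(t^{-2/5})$. Its square is thus $o_{\mathbb P}(t^{-1/2})$, so the same expansion holds for $\log\{\hat\varphi_r(y)/(N\varphi_r(y))\}$.

Finally, $\hat\psi_r(y)=\int\{\hat S(-1)-\hat S(yz)\}\nu_r(dz)$. Lemmas 4 and 5 give
$$\hat\psi_r(y)/N=\psi_r(y)+O_{\mathbb P}(N^{-1/2})+o(t^{-1/2})=\psi_r(y)\{1+o_{\mathbb P}(t^{-1/2})\}.$$
Subtracting the two logarithms proves the result. □

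### 4.2 Proofs of main results

**Proof of Theorem 1** Let $(p,\alpha)\in\mathcal I_n$ and $y=q^{(p)}(\alpha)$. All statements below are uniform on $\mathcal I_n$. By continuity, $\Lambda_p(y)=\operatorname{logit}\alpha$. Lemma 1(i) therefore gives
$$N\varphi_r(y)\sim\kappa_pt\sim N(1-\alpha).\tag{12}$$
Hence $(r,y)\in\mathcal Y_n$ and $s_n\asymp v/t$. Lemma 3 gives the stated bounds on $s_n$, and also $R/t=o(s_n)$.

Fix $\eta>0$ and put $u^\pm=b_n+G_n\pm\eta s_n$. By Lemmas 3, 4 and 6(i), $u^\pm=O_{\mathbb P}(t^{-2/5})$. With probability tending to 1, we thus have $|u^\pm|\le t^{-1/3}$ on the whole of $\mathcal I_n$. On this event, Lemma 1(ii) and the intermediate value theorem provide points $y^\pm$ such that
$$\Lambda_p(y^\pm)=\operatorname{logit}\alpha+u^\pm,\qquad y^\pm/y\to1.$$
In particular, $(r,y^\pm)\in\mathcal Y_n$.

Since $\psi_r$ is nondecreasing and $\varphi_r$ is nonincreasing, $|\log\{\varphi_r(y^\pm)/\varphi_r(y)\}|\le t^{-1/3}$. Apply Lemma 6, with the smaller of $y$ and $y^\pm$ as base point, to obtain
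$$\frac{\xi(r,y^\pm)}{N\varphi_r(y^\pm)}=G_n+O_{\mathbb P}(R/t)+o_{\mathbb P}(t^{-1/2})+O_{\mathbb P}(t^{-2/5-1/3})=G_n+o_{\mathbb P}(s_n).$$
Proposition 1 is uniform, so it applies at the random points $y^\pm$. It yields
$$\hat\Lambda_p(y^\pm)=\operatorname{logit}\alpha\pm\eta s_n+o_{\mathbb P}(s_n).$$
By the monotonicity of $\hat\Lambda_p$, we have $y^-\le\hat q_n^{(p)}(\alpha)\le y^+$ on the whole of $\mathcal I_n$, with probability tending to 1. This proves uniform consistency. Applying $\Lambda_p$ to these inequalities bounds the supremum in (2) by $\eta$. □

**Proof of Theorem 2** Put $\sigma=\{N(1-\alpha)\}^{-1/2}$ and $u=\log\{\hat q_n^{(p)}(\alpha)/y\}$, where $y=q^{(p)}(\alpha)$. By Theorem 1, $u=o_{\mathbb P}(1)$ uniformly. If $r<1$, then
$$\chi(y)|u|^r\le\chi(y)\sigma^{r-1}(\sigma+|u|),\qquad\sigma^{r-1}=\{N(1-\alpha)\}^{1-p/2}.$$
If $r\ge1$, then $\chi(y)|u|^{r\wedge1}=o(|u|)$. In both cases, (3) and Lemma 1(ii) give
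$$\Lambda_p(\hat q_n^{(p)}(\alpha))-\operatorname{logit}\alpha=u/\gamma+o_{\mathbb P}(|u|+\sigma).$$
Since $\sigma+|b_n|=O(s_n)$ and $e^u-1=u(1+o_{\mathbb P}(1))$, comparison with (2) proves (4).

In case i), condition (3) follows from $\chi\to0$. In case ii), take $\bar F_0=\bar F$ near infinity. In case iii), use Lemma 2, relation (12) and the regular variation of $|A|$. □

**Proof of Corollary 1** Write $k=k_n$ and $y=q^{(p)}(\alpha_n(\tau))$. The process $W^*(u)=k^{-1/2}W_n(ku)$ is a standard Brownian motion. By (12), uniformly on $\mathcal D$,
$$\sqrt k\,G_n(p,\alpha_n(\tau))=\frac{1+o(1)}\tau\int W^*(u_n(z))\,\mu_r(dz),\qquad u_n(z)=\frac{(T(yz)-1)_+}k.$$
By (7) and (12), $u_n(z)\to\tau\kappa_p^{-1}z^{-1/\gamma}$ uniformly on $\mathcal D$ and for bounded $z$. Since $u_n$ vanishes for $z\ge2^J$, we also have $u_n(z)\le Cz^{-(1-\epsilon)/\gamma}$ for all $z\ge1$.

Choose $\epsilon>0$ such that $(1-\epsilon)^2/(2\gamma)>\max_{\mathcal D}r$. On bounded intervals, $W^*$ is Hölder continuous with exponent $(1-\epsilon)/2$, and the law of its Hölder constant does not depend on $n$. The contribution of large $z$ to the integral is therefore uniformly small. On bounded $z$, the integrand can be replaced by $W^*(\tau\kappa_p^{-1}z^{-1/\gamma})$ with a uniform $o_{\mathbb P}(1)$ error. Hence
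$$\sqrt k\,G_n(p,\alpha_n(\tau))\xrightarrow{d}G(p,\tau)\quad\text{in }\ell^\infty(\mathcal D).\tag{13}$$
The same bounds give $\sup_{\mathcal D}\sqrt k\,s_n=O(1)$. Together with the weak continuity of $r\mapsto\mu_r$ on bounded intervals, including at $r=0$, they show that $G$ is continuous. Part i) now follows from (4).

By the right-continuity of $\hat\Lambda_p$, the event in ii) is
$$-z\le\sqrt k\{\hat\Lambda_p(y)-\operatorname{logit}\alpha_n(\tau)\}<z\quad\text{on }\mathcal D.$$
By Proposition 1, Lemma 3 and (13), the process in the middle converges to $-G$. This proves ii). □

**Proof of Corollary 2** Part i) follows from (4), since $G_n/s_n$ is standard normal.

For ii), write $k=k_n$, $\kappa=\kappa_{p_c}$, $r_i=p_{n,i}-1$ and $q_i=q^{(p_{n,i})}(\alpha_n)$. By Fubini's theorem,
$$\operatorname{cov}(\xi(r_i,q_i),\xi(r_j,q_j))=\int_1^\infty\mu_{r_i}\{z:T(q_iz)>\theta\}\,\mu_{r_j}\{z:T(q_jz)>\theta\}\,d\theta.$$
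By (7), (12) and the assumption on $\bar F$, we have $T(q_iz)\sim(k/\kappa)z^{-1/\gamma}$ uniformly in $1\le z\le k^{2\gamma}$. For small fixed $\epsilon>0$, the range $\theta>\epsilon k$ therefore contributes $O(k)$. On $[1,\epsilon k]$, the integrand equals
$$\{1+O(\epsilon^\gamma)+o(1)\}\,\{k/(\kappa\theta)\}^{1+(u_i+u_j)/\log k}.$$
Substitute $\theta=k^{1-s}$, let $n\to\infty$, and then let $\epsilon\to0$. The covariance is equivalent to
$$\frac{k\log k}\kappa\int_0^1e^{(u_i+u_j)s}ds.$$
Since $N\varphi_{r_i}(q_i)\sim k$ and $b_n=O(k^{-1/2})$, expansion (4) gives the result. □

**Proof of Theorem 3** Let $f(z)=rz(z-1)^{r-1}$ for $z>1$ and $f(z)=0$ otherwise. By Tonelli's theorem, $u\mapsto\varphi_r(e^u)$ is locally absolutely continuous, with derivative $-\mathbb E[f(Ye^{-u})|\mathbf X=\mathbf x]$. Likewise, $u\mapsto\psi_r(e^u)$ is locally absolutely continuous, and it is nondecreasing. Thus $\Gamma(u)=\Lambda_p(e^u)$ is locally absolutely continuous for large $u$, and almost everywhere
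$$\Gamma'(u)\ge\mathbb E[f(Y/y)|\mathbf X=\mathbf x]/\varphi_r(y),\qquad y=e^u.$$

Given $\mathbf X=\mathbf x$ and $Y>y$, the ratio $Y/y$ converges in distribution to a Pareto variable. Since $f$ is nonnegative and lower semicontinuous,
$$\liminf_{y\to\infty}\frac{\mathbb E[f(Y/y)|\mathbf X=\mathbf x]}{\bar F(y)}\ge\frac1\gamma\int_1^\infty f(z)z^{-1/\gamma-1}dz=\frac{\kappa_p}\gamma.\tag{14}$$
Therefore $\Gamma'\ge1/\gamma-o(1)$. By Lemma 1(i), we also have $\Gamma(j+2)-\Gamma(j-1)\to3/\gamma$. These two facts imply
$$\delta_j:=\int_{j-1}^{j+2}|\Gamma'(u)-1/\gamma|\,du\to0.$$

Let $E_j$ be the set of $u\in[j,j+1)$ such that
$$|\Gamma(u+s)-\Gamma(u)-s/\gamma|>\delta_j^{1/2}|s|\quad\text{for some }|s|\le1.$$
The weak type Hardy–Littlewood maximal inequality gives $\operatorname{Leb}(E_j)\le C\delta_j^{1/2}$. Hence
$$\operatorname{Leb}(\Gamma(E_j))\le\int_{E_j}\Gamma'\le C\delta_j^{1/2}+\delta_j\to0.$$
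Since $\Gamma(j+1)-\Gamma(j)\to1/\gamma$, the set $\bigcup_j\Gamma(E_j)$, where $j$ runs over the large integers, has measure $o(1)$ in $[w,w+1]$ as $w\to\infty$. Let $\mathcal E$ be its inverse image under the logit function. For $w=\operatorname{logit}\alpha$ we have $d\alpha\le e^{-w}dw$, so $\operatorname{Leb}(\mathcal E\cap[1-\epsilon,1))=o(\epsilon)$.

If $\alpha\notin\mathcal E$ and $y=q^{(p)}(\alpha)$, then $\log y$ belongs to none of the $E_j$. Thus, as $\alpha\to1$,
$$\Lambda_p(ye^s)-\Lambda_p(y)=(1/\gamma+o(1))s\quad\text{uniformly in }|s|\le1.$$
Theorem 1 now gives (4), as in the proof of Theorem 2. □

**Proof of Theorem 4** i) Write $j=j_n$ and $k=k_n$. Interpolating $\log\bar F$ linearly between the integers gives a function $\bar F_0$ with $\chi(y)=O(1/y)$. This proves the first claim.

For $|y-j|\le1/2$, separate the atom at $j$:
$$\varphi_r(y)=\pi_j(j/y-1)_+^r+\tilde\varphi(y),\qquad\psi_r(y)=\pi_j(1-j/y)_+^r+\tilde\psi(y).$$
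For integers $i\ne j$, we have $|i-y|\ge|i-j|/2$. With $f$ as in (14), dominated convergence of Riemann sums gives, uniformly in such $y$,
$$-y\tilde\varphi'(y)=\sum_{i>j}\pi_if(i/y)\sim\bar F(j)\kappa_p/\gamma.$$
Splitting the next sum at $j/2$ gives
$$0\le y\tilde\psi'(y)=r\sum_{i<j}\pi_i\frac iy\Big(1-\frac iy\Big)^{r-1}\le\frac Cj\sum_{i\le j/2}i\pi_i+C\bar F(j)\to0.$$

Fix $w\in\mathbb R$ and take $y=je^{w/\sqrt k}$. Then $|y-j|=O(k^{-r/2})\to0$ and $k^{(1-r)/2}/j\to\vartheta$. Since $\pi_j/\varphi_r(j)\sim1/(\gamma\kappa_pj)$, the preceding estimates yield
$$H_n(w):=\gamma\sqrt k\{\Lambda_p(je^{w/\sqrt k})-\Lambda_p(j)\}\to H(w).$$
By (2) and (13), neither of which uses (3),
$$H_n\big(\sqrt k\log(\hat q_n^{(p)}(\alpha_n)/j)\big)\xrightarrow{d}\gamma G(p,1).$$
The functions $H_n$ are nondecreasing, and $H$ is a continuous increasing bijection of $\mathbb R$. The stated convergence follows.

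The limit law coincides with that of $\gamma G(p,1)$ on $(0,\infty)$ but not on $(-\infty,0)$. A Gaussian law is determined by its restriction to a half-line, so the limit is not Gaussian.

ii) Put $a=1/(\gamma r)\in(1,2)$, $k=k_n$ and $q=q^{(p)}(\alpha_n)$. Fix $w\in\mathbb R$ and let $y=q\exp(wk^{1/a-1})$. Outside an event of vanishing probability,
$$\hat q_n^{(p)}(\alpha_n)\le y\iff\alpha_n\hat\varphi_r(y)-(1-\alpha_n)\hat\psi_r(y)\le0.$$
By Lemma 1 with $\chi=0$, the last random variable has mean
$$k\psi_r(y)\big(e^{\Lambda_p(q)-\Lambda_p(y)}-1\big)=-k^{1/a}(w/\gamma+o(1)).$$
Also, $(1-\alpha_n)\hat\psi_r(y)$ has variance at most $(1-\alpha_n)^2N=o(k^{2/a})$.

Write $k^{-1/a}\hat\varphi_r(y)=\sum_{i\le n}Z_i$, where $Z_i=k^{-1/a}\beta_i(Y_i/y-1)_+^r$. For $z>0$,
$$n\mathbb P(Z_1>z)=n\bar F(y)\,\mathbb E\Big[\big\{1+(zk^{1/a}/\beta_1)^{1/r}\big\}^{-1/\gamma}\mathbb 1_{\{\beta_1>0\}}\Big].$$
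The ratios $N\bar F(y)/k$ and $n\mathbb E\beta_1^a/N$ have positive limits. So this quantity is at most $Cz^{-a}$, and it converges to $c_0z^{-a}$ for some $c_0>0$ that does not depend on $w$. Moreover, $n(\mathbb EZ_1)^2=O(k^{2-2/a}/n)\to0$. The logarithm of the characteristic function of $\sum_i(Z_i-\mathbb EZ_i)$ at $\theta$ is therefore
$$\int_0^\infty\mathrm i\theta(e^{\mathrm i\theta z}-1)\,n\mathbb P(Z_1>z)\,dz+o(1)\to c_0\int_0^\infty\mathrm i\theta(e^{\mathrm i\theta z}-1)z^{-a}dz.$$
The limit is the exponent of a nondegenerate $a$-stable variable $Z$. Hence
$$k^{1-1/a}\big(\hat q_n^{(p)}(\alpha_n)/q-1\big)\xrightarrow{d}\gamma Z.$$
The convergence of types theorem then excludes a nondegenerate Gaussian limit. □

## References

1. Bingham, N. H., Goldie, C. M., and Teugels, J. L. *Regular Variation*. Cambridge University Press, 1987.
2. Chen, Z. Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statistics & Probability Letters 29* (1996), 107–115.
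3. Csörgő, M., Csörgő, S., Horváth, L., and Mason, D. M. Weighted empirical and quantile processes. *Annals of Probability 14* (1986), 31–85.
4. Csörgő, S., and Mason, D. M. The asymptotic distribution of sums of extreme values from a regularly varying distribution. *Annals of Probability 14* (1986), 974–983.
5. Daouia, A., Gardes, L., and Girard, S. On kernel smoothing for extremal quantile regression. *Bernoulli 19* (2013), 2557–2589.
6. Daouia, A., Gardes, L., Girard, S., and Lekina, A. Kernel estimators of extreme level curves. *TEST 20* (2011), 311–333.
7. Daouia, A., Girard, S., and Stupfler, G. Estimation of tail risk based on extreme expectiles. *Journal of the Royal Statistical Society: Series B 80* (2018), 263–292.
8. Daouia, A., Girard, S., and Stupfler, G. Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. *Bernoulli 25* (2019), 264–309.
9. Daouia, A., Girard, S., and Stupfler, G. Tail expectile process and risk assessment. *Bernoulli 26* (2020), 531–556.
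10. Daouia, A., Stupfler, G., and Usseglio-Carleve, A. Inference for extremal regression with dependent heavy-tailed data. *Annals of Statistics 51* (2023), 2040–2066.
11. de Haan, L., and Ferreira, A. *Extreme Value Theory: An Introduction*. Springer, 2006.
12. Girard, S., Stupfler, G., and Usseglio-Carleve, A. Extreme $L^p$-quantile kernel regression. In *Advances in Contemporary Statistics and Econometrics*. Springer, 2021.
13. Girard, S., Stupfler, G., and Usseglio-Carleve, A. Nonparametric extreme conditional expectile estimation. *Scandinavian Journal of Statistics 49* (2022), 78–115.
14. Holzmann, H., and Klar, B. Expectile asymptotics. *Electronic Journal of Statistics 10* (2016), 2355–2371.
15. Jones, M. C. Expectiles and M-quantiles are quantiles. *Statistics & Probability Letters 20* (1994), 149–153.
16. Newey, W., and Powell, J. Asymmetric least squares estimation and testing. *Econometrica 55* (1987), 819–847.
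17. Sakhanenko, A. I. Estimates in the invariance principle (in Russian). *Trudy Instituta Matematiki (Novosibirsk) 5* (1985), 27–44.
18. Shao, Q.-M. Strong approximation theorems for independent random variables and their applications. *Journal of Multivariate Analysis 52* (1995), 107–130.
19. Stupfler, G., and Usseglio-Carleve, A. Composite bias-reduced $L^p$-quantile-based estimators of extreme quantiles and expectiles. *Canadian Journal of Statistics 51* (2023), 704–742.
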